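# Global Convergence of Direct Training of SNNs with Local Zeroth-Order Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct training of spiking neural networks (SNNs) runs hard spikes forward and replaces their derivative in the backward pass. The replacement is either a fixed surrogate gradient (SG) or a local zeroth-order (LocalZO) estimate with the same mean. The existing unified analysis treats the two alike. Under a Polyak–Łojasiewicz condition, it bounds the discrete-spike loss up to residuals that depend on the training run. We show that the two methods have different global behavior.

Consider leaky integrate-and-fire networks of any depth, width and horizon, with bounded weights and a sign constraint that one extra layer can absorb. From every initialization, projected LocalZO reaches the discrete loss of any comparator, up to an arbitrary accuracy and the comparator's own threshold tail. On realizable data it makes finitely many mistakes, even in adversarial order. The bounds depend on neither the input dimension nor the number of examples. They are exponential in the inverse squared margin, and this exponent is optimal up to a logarithm under the Exponential Time Hypothesis. SG has no such guarantee and can fail from a random initialization at any width. Among bounded multiplicative randomizations of SG, the guarantee holds exactly when the multiplier can be arbitrarily close to zero.

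## 1 Introduction

SNNs compute with binary events. This makes them cheap to run, and it makes their loss piecewise constant in the weights. Direct training keeps the hard spikes in the forward pass. In the backward pass it multiplies the signal at each spike by a nonnegative number, which we call a *gate*. SG [3] uses a deterministic function of the membrane potential as the gate. LocalZO [2] uses a random gate with the same mean.

Wei, Man, Shi and Gu [1] ask what these updates guarantee for the discrete-spike objective. They analyze both methods as biased gradient descent on a smoothed network. The bias is bounded by a threshold-tail functional, which measures how many potentials lie near the threshold. Their theorem assumes a Polyak–Łojasiewicz (PL) inequality, and its residuals are small only if the run keeps its potentials away from the threshold. The basic question therefore remains open: **does direct training minimize the loss of the network that is actually deployed?**

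We show that LocalZO does and that SG in general does not. The randomness of LocalZO, which appears in [1] only as a variance penalty, is the source of the guarantee. Backpropagation is a sum over paths. Whenever the current network does worse on an example than a comparator with a margin, one of these paths carries a perceptron step toward the comparator. SG always adds that path to all the others. LocalZO isolates it with a probability that is bounded below uniformly in the weights, the data and the dimension.

Our contributions are the following.

- **A global guarantee for the discrete objective** (Theorem 1). It needs no smoothed objective, PL condition or overparameterization. The threshold tail is charged only at the comparator. For realizable data it is a perceptron convergence theorem for deep spiking networks.
- **A separation between LocalZO and its mean** (Theorems 2 and 3). We characterize the bounded multiplicative randomizations of SG that have the guarantee, and show that width does not rescue SG.
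- **A lower bound** (Theorem 4). Under the Exponential Time Hypothesis (ETH), no training algorithm has an essentially better dependence on the margin.

These are worst-case results. They do not explain why training is often fast in practice.

## 2 Related Work

**Guarantees for surrogate training.** Mukhoty et al. [2] introduced LocalZO and identified its nodewise mean. Wei et al. [1] extended that identity to networks. Gygax and Zenke [4] showed that SG need not be a gradient and can have the wrong sign. Straight-through training has been analyzed for planted one-hidden-layer models [5], where Long et al. [6] proved that the optimum recurs. For deep networks, Eilers et al. [7] derive an infinite-width kernel. Eamaz [8] proves exact fitting for sufficiently wide rounded networks whose random initial features already separate the data. Our theorem also covers narrow networks, in which the hidden layers must learn.

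**Global training by other algorithms.** Threshold and spiking networks can be trained globally by enumerating activation patterns or through convex reformulations [9, 10, 11]. These methods take time exponential in the dimension or rank of the data, or use a width that grows with the sample size. They do not analyze direct training.

**Origins of the argument.** The closest conceptual precedent is Rosenblatt [12, Ch. 13]. He showed that a randomized error-correction procedure for perceptrons with one hidden layer succeeds with probability one, while deterministic local procedures can fail. That result is qualitative and concerns a purpose-built rule.

We also use several known ideas:

- Novikoff's margin argument [13];
- correcting the first wrong spike of a neuron [14];
- counting runs of favorable random choices [15];
- retaining the best iterate [16].

Theorem 4 adapts the reduction of Blum and Rivest [17], and bounds of a similar shape are known for ReLU networks [18]. Polynomial versus exponential escape times are familiar from heavy-tailed noise [19].

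## 3 Preliminaries

### 3.1 Spiking Neural Networks

We use the hard-reset model of [1], with $L\ge2$ fully connected layers, $N$ neurons in total, $C\ge2$ output neurons and horizon $T$. The presynaptic vector $a_j[t]$ of neuron $j$ is the input $x[t]\in\mathbb R^d$ in the first layer, where $\|x[t]\|\le1$. In other layers it is the spike vector of the previous layer at time $t$. A constant coordinate $1$ may be appended as a bias.

With leak $\beta\in(0,1)$, threshold $\theta>0$ and $H_j[0]=0$,

$$
H_j[t]=\beta H_j[t-1](1-S_j[t-1])+\langle w_j,a_j[t]\rangle,\qquad S_j[t]=\mathbf 1\{H_j[t]>\theta\}. \tag{1}
$$

A *node* is a pair $v=(j,t)$, and $u_v=H_j[t]-\theta$. Define the *trace* by $e_{(j,0)}=0$ and

$$
e_{(j,t)}=\beta(1-S_j[t-1])\,e_{(j,t-1)}+a_j[t].
$$

Thus $e_v$ is the discounted input since the last reset. We regard it as a vector in the full parameter space, supported on block $j$. With $W=(w_j)_j$, we have $u_v=\langle W,e_v\rangle-\theta$.

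### 3.2 Surrogate and Local Zeroth-Order Gates

A surrogate $g\ge0$ is even, integrable and nondecreasing on $(-\infty,0]$. SG uses the gate $\zeta_v=g(u_v)$.

LocalZO draws independent $z_1,\dots,z_m$ at every node from an even density with $c=\mathbb Ez^2<\infty$. It uses

$$
\zeta_v=\frac1m\sum_{i=1}^m\frac{|z_i|}{2\delta c}\,\mathbf 1\{|u_v|<\delta|z_i|\}. \tag{2}
$$

The mean of (2) is a surrogate $g_\delta(u_v)$ of unit integral [2; 1, Lemma 1].

We assume that the density of $z$ is positive away from the origin. This includes the Gaussian and Laplace laws. It also includes *ATan-LocalZO*, the version run in [1], in which $\pi\sqrt3\,z$ is Student-$t$ with three degrees of freedom.

## 4 Problem Setup

### 4.1 Backward Pass and Update Rule

The loss $\ell(r,y)$ depends on the label $y$ and the output firing rates $r\in[0,1]^C$. Let $q$ be the subgradient in $r$ used by the algorithm. Put $q_v=q_o/T$ at an output node $v=(o,t)$, and $q_v=0$ at hidden nodes.

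For an example $\xi=(x,y)$, backpropagation through time computes

$$
\nu_v=\zeta_v\Big(q_v+\sum_{v'}A_{v'v}\,\nu_{v'}\Big),\qquad G(W;\xi,\zeta)=\sum_v\nu_ve_v. \tag{3}
$$

The edge weights $A_{v'v}$ come from differentiating (1). A synapse $i\to j$ of weight $W_{ji}$ contributes

$$
A_{(j,t'),(i,t)}=W_{ji}\,\beta^{t'-t}\prod_{t\le k<t'}(1-S_j[k])\qquad(t'\ge t).
$$

The reset contributes

$$
A_{(j,t'),(j,t)}=-H_j[t]\,\beta^{t'-t}\prod_{t<k<t'}(1-S_j[k])\qquad(t'>t).
$$

Many implementations *detach* the reset, which removes the second kind of edge. We cover both conventions. A directed path has at most $D$ edges, where $D=L-1$ with a detached reset and $D=L+T-2$ otherwise.

With batch size $B$, constant step size $\eta$ and Euclidean projection $\Pi_\Omega$, the update is

$$
W_{k+1}=\Pi_\Omega(W_k-\eta\hat g_k),\qquad \hat g_k=\frac1B\sum_{i=1}^BG(W_k;\xi_{k,i},\zeta_{k,i}). \tag{4}
$$

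Given the past and the batch, all gates are independent. Unless stated otherwise, each example has law $\mathcal D$ given the past. Examples within a batch may be dependent, so averaging several backward passes per example is included.

### 4.2 Discrete Objective and Threshold Tail

Write $\ell(W;\xi)$ for the loss of the hard-spike network and $F(W)=\mathbb E_{\xi\sim\mathcal D}\,\ell(W;\xi)$. The law $\mathcal D$ may be a training set or a population.

Bars mark the quantities of a comparator $\bar W$. It has *margin* $\gamma$ on $\xi$ if $|\bar u_v|\ge\gamma$ at every node. Let $\mathcal M_\gamma(\bar W)$ be the probability under $\mathcal D$ that this fails.

The threshold-tail functional of [1] is $\mathcal T_\gamma(\bar W)=\mathbb E\sum_v\Psi(|\bar u_v|/\gamma)$, where $\Psi(s)=\int_{|u|\ge s}g_1(u)\,du$. A union bound gives

$$
\mathcal M_\gamma(\bar W)\le\mathcal T_\gamma(\bar W)/\Psi(1).
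$$

### 4.3 Assumptions

**Assumption 1 (Loss).** *Each $\ell(\cdot,y):[0,1]^C\to[0,1]$ is convex. The subgradients used satisfy $\|q\|_\infty\le1$ and $\sum_oq_o=0$.*

Rescaled softmax cross-entropy satisfies this. So does the hinge loss

$$
\ell(r,y)=\tfrac12\max_{o\ne y}\,(1/T+r_o-r_y)_+, \tag{5}
$$

which vanishes exactly when the correct output emits strictly the most spikes. For (5) we take $q=0$ wherever the loss is zero.

**Assumption 2 (Weights).** *The set $\Omega$ is a product over neurons of nonempty closed convex sets. There are $R\ge1$ and $\omega\in(0,1]$ such that every $W\in\Omega$ satisfies:*

1. *$\|w_j\|\le R$ for all $j$;*
2. *output neurons have nonnegative weights, and their synapses from layer $L-1$ have weight at least $\omega$;*
3. *every neuron below layer $L-1$ has an outgoing synapse of magnitude at least $\omega$.*

Both assumptions can be checked before training. Some lower bound like $\omega$ is needed, because a silent neuron with zero outgoing weights never moves. The constraints exclude no function, up to a slight enlargement of the network.

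**Proposition 1.** *Take any network (1) with weights of arbitrary signs and $\|w_j\|\le R$, where $R\ge\max(1,3\theta)$. Add one neuron to every layer but the first, and append a new layer of $C$ outputs. Let $N$ be the new size and $\omega=\min\{1,\theta(1-\beta)/(2N)\}$.*

*Let $\Omega$ require $\|w_j\|\le R$, nonnegative output biases, and weight at least $\omega$ on every synapse into an added neuron. Then Assumption 2 holds. Moreover, some $\bar W\in\Omega$ reproduces the original potentials and output spikes on every input, with margin $\theta/2$ at all added nodes.*

## 5 Main Theorem

### 5.1 Global Convergence for the Discrete Objective

For $\gamma\in(0,1]$ put

$$
J=\left\lfloor\frac{128\,N^2R^2}{(1-\beta)^2\gamma^2}\right\rfloor+1 .
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and run (4) with LocalZO gates, for any $\delta$, $m$ and $B$. For every $\gamma\in(0,1]$ there is $\eta_0>0$, and for all $\eta\in(0,\eta_0]$ and $\varepsilon\in(0,1]$ there is $p>0$, such that the following holds for all $W_0,\bar W\in\Omega$. Neither $\eta_0$ nor $p$ depends on $d$, $\mathcal D$, $W_0$ or $\bar W$.*

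**(a) Arbitrary data.** *Let $K_\varepsilon$ be the first $k$ with*

$$
F(W_k)\le F(\bar W)+\mathcal M_\gamma(\bar W)+2\varepsilon .
$$

*Then $\mathbb EK_\varepsilon\le J(\varepsilon p)^{-J}$.*

**(b) Realizable data.** *Suppose that all attainable losses lie in $\{0\}\cup[\varepsilon,1]$ and that $q=0$ at zero loss. Suppose that $\bar W$ has zero loss and margin $\gamma$ on every example presented. The examples may be chosen by an adversary who sees the past.*

*Then the expected number of batches with positive loss is at most $Jp^{-J}$, and almost surely $W_k$ is eventually equal to some $W_\infty$. For examples drawn from $\mathcal D$, we have $F(W_\infty)=0$ almost surely and*

$$
\frac1K\sum_{k<K}\mathbb EF(W_k)\le\frac{Jp^{-J}}{K}.
$$

**(c) Explicit constants.** *For ATan-LocalZO, let $\Theta\ge2$ bound $N,B,m,R,\theta,\delta$ and the reciprocals of $\delta,\omega,\gamma,1-\beta$. Put $T_0=\min\{T,\,D\log\Theta/(1-\beta)\}$. With absolute implied constants,*

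$$
\eta_0\ge\Theta^{-O(D)},\qquad p\ge(\varepsilon\eta/T)^3\,\Theta^{-O(mNDT_0)} .
$$

The scale $\gamma$ is unrelated to the perturbation width $\delta$, and nothing is assumed about the potentials along the run. Part (b) applies to the hinge loss with $\varepsilon=1/(2T)$.

For ATan-LocalZO with a detached reset, and with the other parameters fixed, the bounds are polynomial in $T$, $1/\varepsilon$ and $1/\eta$. The degree is $O(J)$.

**Corollary 1.** *Let $\mathcal D$ have finite support. Suppose that some minimizer of $F$ over $\Omega$ has no potential exactly at the threshold on that support. For all sufficiently small $\eta$ and every initialization, LocalZO almost surely visits the global minimizers of $F$ infinitely often.*

The condition on ties holds whenever some minimizer can be scaled down slightly within $\Omega$. Such a scaling preserves all spikes and removes all ties.

### 5.2 Proof Sketch

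We measure progress by $\|W-\bar W\|^2$ instead of by a smoothed loss. First, an example on which $W$ loses to $\bar W$ yields one backward path whose contribution points toward $\bar W$. Second, LocalZO makes this path dominate the update with probability at least $p$, and the squared distance then falls by a fixed amount. Since $\Omega$ is bounded, this cannot happen $J$ times in a row. A run of $J$ favorable draws must therefore reach the target before it ends.

## 6 Framework for the Global Analysis

### 6.1 A Corrective Path in the Backward Graph

For a directed path $\pi=(v_0,\dots,v_n)$, where $n=0$ is allowed, let

$$
a_\pi=q_{v_n}\prod_{i=1}^nA_{v_iv_{i-1}}.
$$

Unrolling (3) gives

$$
G=\sum_\pi a_\pi\Big(\prod_{v\in\pi}\zeta_v\Big)e_{v_0}. \tag{6}
$$

Call $\xi$ a *witness* against $W$ if $\bar W$ has margin $\gamma$ on $\xi$ and $\ell(W;\xi)\ge\ell(\bar W;\xi)+\varepsilon$.

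**Proposition 2.** *Let $W,\bar W\in\Omega$ and let $\xi$ be a witness. There are a sign $\sigma$, a number $Q\in[\varepsilon/(NT),1]$, and a path $\pi=(v_0,\dots,v_n)$ such that*

$$
\sigma\langle\bar W-W,e_{v_0}\rangle\ge\gamma,\qquad -\sigma a_\pi\ge\omega^LQ/N. \tag{7}
$$

*The path stays within one time step, ends at an output node, and has edge weights of magnitude at least $\omega$. Every node $v$ reachable from $v_0$ has $|q_v|\le Q$.*

The loss sees only spike counts, so it does not reveal which output spike is wrong. The hard reset lets us locate a usable one by a pigeonhole argument on interspike intervals.

### 6.2 Isolating the Corrective Path

Let $X=\sqrt N/(1-\beta)$, which bounds every $\|e_v\|$.

**Proposition 3.** *Let $\eta\le\eta_0$, and condition on the past and on a batch that contains a witness against $W_k$. With probability at least $p$ over the LocalZO gates,*

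$$
\|W_{k+1}-\bar W\|^2\le\|W_k-\bar W\|^2-\frac{\gamma^2}{32X^2}. \tag{8}
$$

Only the gates in a time window around the path need to be controlled, because the leak damps the rest. This is why a detached reset gives polynomial dependence on the horizon. Theorem 1 follows from Proposition 3 by the counting argument in Appendix D.

## 7 Necessity of Randomness and of the Exponent

### 7.1 Which Randomizations Converge

Fix a continuous, everywhere positive surrogate $g$. Consider gates $\zeta_v=\chi_vg(u_v)$, where the $\chi_v$ are independent copies of a variable $\chi\in[0,\chi_+]$ with mean one. All these rules have the same mean update. The choice $\chi\equiv1$ is SG, and a rescaled Bernoulli variable gives dropout in the backward pass. Let $\chi_-$ be the essential infimum of $\chi$.

**Theorem 2.**

*(a) If $\chi_-=0$, then parts (a) and (b) of Theorem 1 hold for all sufficiently small $\eta$, with other finite bounds. The bounds and the admissible step sizes do not depend on $d$, $\mathcal D$, $W_0$ or $\bar W$.*

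*(b) If $\chi_->0$, then for every hidden width there is a problem with one example that satisfies Assumptions 1 and 2 and has a zero-loss solution of margin $1/2$. From a nonempty open set of initializations, and for every step size, $F(W_k)=1/2$ for all $k$ almost surely.*

So backward dropout at any positive rate restores the guarantee. It also follows that Theorem 1 cannot be derived from the mean update and an upper bound on the variance, since SG shares both.

### 7.2 Width Does Not Rescue SG

**Theorem 3.** *Let $g$ be continuous and strictly increasing on $(-\infty,0]$. There are a distribution on two examples and a number $w_*>0$ with the following property.*

*Take $T=\theta=1$, the hinge loss, no biases, any depth $L\ge3$, any hidden widths at least $3$, and $\Omega$ as in Proposition 1. Then some $\bar W\in\Omega$ has zero loss and margin $1/4$.*

*Initialize the first-layer weight vectors uniformly on the unit sphere, and the remaining weights anywhere in $\Omega$. For all sufficiently small $\eta$, SG has $F(W_k)=1/2$ for every $k\le K$ with probability at least*

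$$
1-Ne^{-dw_*^2/2}-NKe^{-c_1/\eta},
$$

*where $c_1>0$ does not depend on $d$, $B$, $\eta$ or $K$. For full-batch SG the last term is absent.*

By Theorem 1, ATan-LocalZO solves the same problem in expected time polynomial in $1/\eta$.

### 7.3 Optimality in the Margin

**Theorem 4.** *Assume the randomized ETH. There are a fixed architecture with $N=4$ and $T=1$, a fixed loss, and sets $\Omega$ indexed by $R$ and $d$, satisfying Assumptions 1 and 2, for which the following task cannot be solved with probability $2/3$ in time $2^{o(R^2/\gamma^2)}\cdot\mathrm{poly}(\text{input size})$:*

*Given a training set that some $\bar W\in\Omega$ fits with zero loss and margin $\gamma$, find zero-loss weights in $\Omega$.*

The hard instances have $\gamma=1/2$. On them, Theorem 1 with $\eta=\eta_0$ shows that ATan-LocalZO takes $2^{O((R/\gamma)^2\log R)}\cdot\mathrm{poly}(\text{input size})$ expected steps.

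## 8 Conclusion

LocalZO is a global method for the discrete-spike objective, and its mean SG is not. The guarantee holds at every depth and width, is free of the input dimension, and has an essentially optimal dependence on the margin.

The proof uses projection, a small constant step size and rare gate configurations, so its constants are far from practical. Without realizability it controls the best iterate and not the last one. We do not know the optimal dependence on $N$. Another open question is which data distributions allow time polynomial in both $N$ and $1/\gamma$.

## A Proof of Proposition 1

Every neuron outside the new output layer has a synapse into an added neuron, so Assumption 2 holds.

Keep the original weights, and give weight zero to the synapses from added neurons to original ones. Give added neurons zero bias and incoming weights $\omega$, except that the $o$-th new output receives weight $2\theta$ from the $o$-th old output. These weight vectors have norm at most $3\theta$.

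Synapses of weight $\omega$ contribute at most $\omega N/(1-\beta)\le\theta/2$ to a potential. Hence the added hidden neurons are silent, with margin $\theta/2$. A new output has potential at least $2\theta$ when its source fires, and it then resets. At all other times its potential is at most $\theta/2$. ∎

## B Proof of Proposition 2

Convexity gives $\langle q,r-\bar r\rangle\ge\varepsilon$. In particular, $\|q\|_\infty\ge\varepsilon/C$.

**Case 1: the two networks differ at a hidden node.** Take the lowest layer containing such a node, and an earliest such node $v_0=(j,t)$ in that layer. The inputs and earlier spikes of neuron $j$ agree in the two networks. Hence $e_{v_0}=\bar e_{v_0}$ and

$$
\langle\bar W-W,e_{v_0}\rangle=\bar u_{v_0}-u_{v_0}.
$$

Put $\sigma=\bar S_j[t]-S_j[t]$. Then $\sigma\bar u_{v_0}\ge\gamma$ and $\sigma u_{v_0}\le0$, which gives the first inequality in (7).

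Staying at time $t$, follow synapses of magnitude at least $\omega$ up to layer $L-1$. Within one time step, each edge weight equals the synaptic weight. From layer $L-1$, every output can be reached by an edge of weight at least $\omega$.

Since $\sum_oq_o=0$, the vector $q$ has a coordinate at least $\|q\|_\infty/C$ and a coordinate at most $-\|q\|_\infty/C$. End the path at whichever of these outputs makes $-\sigma a_\pi$ positive. The claims hold with $Q=\|q\|_\infty/T$.

**Case 2: all hidden spikes agree.** Choose an output $o$ with $q_o(r_o-\bar r_o)\ge\varepsilon/C$. It receives the same nonnegative inputs in both networks, and $\bar w_o\ge0$.

A spike train with spike times $t_1<\dots<t_s$ defines $s$ disjoint intervals $(t_{i-1},t_i]$, where $t_0=0$. Of the two trains of neuron $o$, the one with more spikes has an interval that contains no spike of the other. Let $t$ be the right endpoint of that interval, and put $v_0=(o,t)$.

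- Suppose $\bar r_o>r_o$. The last reset under $W$ before $t$ is no later than the last reset under $\bar W$, so $e_{v_0}\ge\bar e_{v_0}$ coordinatewise. Therefore $\langle\bar W,e_{v_0}\rangle\ge\langle\bar W,\bar e_{v_0}\rangle\ge\theta+\gamma$, while $\langle W,e_{v_0}\rangle\le\theta$. Take $\sigma=1$.
- Suppose $\bar r_o<r_o$. Then $e_{v_0}\le\bar e_{v_0}$, so $\langle\bar W,e_{v_0}\rangle\le\theta-\gamma$, while $\langle W,e_{v_0}\rangle>\theta$. Take $\sigma=-1$.

In both situations $-\sigma q_o=|q_o|\ge\varepsilon/C$. Take $\pi=(v_0)$ and $Q=|q_o|/T$. Only nodes of neuron $o$ are reachable from $v_0$, so the bound $|q_v|\le Q$ holds. ∎

## C Proof of Proposition 3

### C.1 Constants

Put

$$
U=RX+\theta,\qquad \Lambda=\frac{NU}{1-\beta},\qquad \rho=2R\sqrt N .
$$

Then $|u_v|\le U$ and $\operatorname{diam}\Omega\le\rho$. An edge spanning $k$ time steps has magnitude at most $U\beta^k$. So the edges leaving a node have total magnitude at most $\Lambda$, and those spanning more than $\tau$ steps have total magnitude at most $\Lambda\beta^\tau$. The same bounds hold for the edges entering a node.

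Define

$$
Z=\max\Big\{1,\ g_\delta(0),\ \frac{U}{\delta^2c},\ \frac{\operatorname{median}|z|}{\delta c}\Big\},\qquad \Gamma=(4\Lambda Z)^D,\qquad \kappa=\frac{\gamma\omega^L}{48\Lambda\Gamma^2N\rho X},
$$

$$
\tau=\Big\lceil\frac{\log(2Z/\kappa)}{1-\beta}\Big\rceil,\qquad \eta_0=\frac{\gamma^2}{1152\,\rho NZ\Gamma X^3},\qquad Z'=\frac{N^2TB}{\eta\varepsilon\omega^L}.
$$

Note that $2Z\beta^\tau\le\kappa\le1$ and $Z\le Z'$.

Every gate satisfies $\mathbb E\zeta_v\le Z$, and

$$
\mathbb P(\zeta_v\le\kappa)\ge p_0:=\mathbb P(|z|\le2\delta c\kappa)^m,
$$

$$
\mathbb P(s\le\zeta_v\le2s)\ge p_1(s):=2^{-m}\,\mathbb P(2\delta cms\le|z|\le3\delta cms)\qquad(s\ge Z). \tag{9}
$$

To check (9), let $|z_1|$ lie in the stated range. Then $\delta|z_1|>U$, so the first term of (2) contributes between $s$ and $3s/2$. Each other draw satisfies $|z_i|\le\delta cs$ with probability at least $1/2$, and then contributes at most $s/(2m)$.

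The function $p_1$ is continuous and positive. Hence

$$
p:=\tfrac12\,p_0^{\,N\min\{T,\,2\tau+1\}}\;p_1(Z)^{L-1}\min_{Z\le s\le Z'}p_1(s)>0. \tag{10}
$$

### C.2 The One-Step Estimate

Write $W=W_k$, and apply Proposition 2 to one witness in the batch. All nodes named below belong to that example.

**Step 1: factor out one gate.** Split each path through $v_0$ in (6) at $v_0$. This gives

$$
\hat g_k=\frac1B\,\zeta_{v_0}\,b\,\tilde e+\hat g^0 .
$$

The scalar $b$ sums $a_{\pi'}\prod_{v\in\pi'\setminus v_0}\zeta_v$ over all paths $\pi'$ starting at $v_0$. The vector $\tilde e$ sums, over all paths ending at $v_0$, the trace of the first node multiplied by the edge weights and by the gates other than $\zeta_{v_0}$. The vector $\hat g^0$ collects the paths avoiding $v_0$ and all other examples. None of $b$, $\tilde e$, $\hat g^0$ depends on $\zeta_{v_0}$.

The term of $b$ that corresponds to $\pi$ is $b_\pi=a_\pi\prod_{i=1}^n\zeta_{v_i}$.

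**Step 2: control the nearby gates.** Let $\mathcal A$ be the event that

- $\zeta_{v_i}\in[Z,2Z]$ for $1\le i\le n$, and
- $\zeta_v\le\kappa$ at every node off $\pi$ that is within $\tau$ time steps of $v_0$.

Its probability is at least $p_0^{N\min\{T,2\tau+1\}}p_1(Z)^{L-1}$.

Given $\mathcal A$, the gates remain independent and have means at most $2Z$. Give each path starting at a fixed node the product of its absolute edge weights and of its gates other than the one at that node. The expected total over these paths is at most $\sum_{i=0}^D(2\Lambda Z)^i\le\Gamma$. The same holds for paths ending at a fixed node.

Consider one step from a node of $\pi$ to a node off $\pi$, either along an edge or against it. Either the new gate is at most $\kappa$, or the edge spans more than $\tau$ time steps. The expected total weight of such steps from one node, including the new gate, is therefore at most

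$$
\Lambda\kappa+2Z\Lambda\beta^\tau\le2\Lambda\kappa .
$$

Proper prefixes of $\pi$ end at hidden nodes and contribute nothing to $b$. Also, $\pi$ has only one node in each layer it visits. So every nonzero term of $b-b_\pi$ follows a prefix of $\pi$, steps off $\pi$, and then continues arbitrarily. Every term of $\tilde e-e_{v_0}$ enters $v_0$ from a node off $\pi$. Finally, $\sum_v|q_v|\le N$ for every example. These facts give

$$
\mathbb E[\,|b-b_\pi|\mid\mathcal A]\le2\Lambda\kappa\Gamma^2Q,
$$

$$
\mathbb E[\,\|\tilde e-e_{v_0}\|\mid\mathcal A]\le2\Lambda\kappa\Gamma X,\qquad
\mathbb E[\,\|\hat g^0\|\mid\mathcal A]\le2NZ\Gamma X .
$$

**Step 3: apply Markov's inequality.** With conditional probability at least $1/2$, each of these three quantities is at most six times its bound. On $\mathcal A$ we also have $\omega^LQ/N\le-\sigma b_\pi\le\Gamma Q$. The choices of $\kappa$ and $\eta_0$ then give

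$$
\frac{\omega^LQ}{2N}\le-\sigma b\le2\Gamma,\qquad \|\tilde e-e_{v_0}\|\le\frac{\gamma}{4\rho},\qquad \eta\|\hat g^0\|\le\frac{\gamma^2}{96\rho X^2}. \tag{11}
$$

Together with (7), this yields $\sigma\langle\bar W-W,\tilde e\rangle\ge3\gamma/4$ and $\|\tilde e\|\le2X$.

**Step 4: draw the remaining gate.** Condition on all other gates, and suppose that $\mathcal A$ and (11) hold. Put $\alpha_0=\gamma/(16X^2)$ and $s=B\alpha_0/(\eta|b|)$.

The bounds $|b|\le2\Gamma$ and $\eta\le\eta_0$ give $s\ge Z$. The bound $|b|\ge\omega^L\varepsilon/(2N^2T)$ gives $s\le Z'$. By (9), with probability at least $p_1(s)$,

$$
\alpha:=\eta\,\zeta_{v_0}|b|/B\in[\alpha_0,2\alpha_0].
$$

In that case $W-\eta\hat g_k=W+\sigma\alpha\tilde e-\eta\hat g^0$, and

$$
\|W+\sigma\alpha\tilde e-\bar W\|^2\le\|W-\bar W\|^2-\tfrac32\gamma\alpha+4X^2\alpha^2\le\|W-\bar W\|^2-\frac{\gamma^2}{16X^2}.
$$

In particular, this point is within $\rho$ of $\bar W$. Subtracting $\eta\hat g^0$ raises the squared distance by at most $3\rho\eta\|\hat g^0\|\le\gamma^2/(32X^2)$. Projection onto $\Omega$ cannot raise it further. This proves (8), and multiplying the probabilities from Steps 2–4 gives (10). ∎

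## D Proof of the Main Theorem

Call a step *successful* if (8) holds. Since $J\gamma^2/(32X^2)>\rho^2$, there cannot be $J$ successes with no other movement of the weights between them.

**Part (a).** Suppose $k<K_\varepsilon$. Losses lie in $[0,1]$, so

$$
\mathcal M_\gamma(\bar W)+2\varepsilon<F(W_k)-F(\bar W)\le\mathcal M_\gamma(\bar W)+\varepsilon+\mathbb P_{\xi\sim\mathcal D}(\xi\text{ is a witness}).
$$

By Proposition 3, step $k$ is successful with conditional probability at least $\varepsilon p$.

Call step $k$ *good* if it is successful or $K_\varepsilon\le k$. Given any past, the next $J$ steps are all good with probability at least $(\varepsilon p)^J$. They cannot all be successful, so in that event $K_\varepsilon$ is at most the index of the last of them. Hence

$$
\mathbb P(K_\varepsilon\ge iJ)\le\big(1-(\varepsilon p)^J\big)^i .
$$

Summing over $i$ gives $\mathbb EK_\varepsilon\le J(\varepsilon p)^{-J}$.

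**Part (b).** Call a batch with positive loss a *mistake*. The weights move only on mistakes, and every mistake contains a witness. Whether a batch is a mistake is determined before its gates are drawn. So, given the history up to those gates, the $i$-th mistake is successful with probability at least $p$.

Call $i$ good if the $i$-th mistake is successful or never occurs. The block argument from (a) shows that at least $iJ$ mistakes occur with probability at most $(1-p^J)^i$. Their expected number is thus at most $Jp^{-J}$, and $W_k$ is almost surely eventually constant.

For examples drawn from $\mathcal D$, the value $F(W_k)$ is at most the conditional probability of a mistake at step $k$. Therefore $\sum_k\mathbb EF(W_k)\le Jp^{-J}$, which gives the remaining claims.

**Part (c).** For ATan-LocalZO, $X,\Lambda,\rho,Z\le\Theta^{O(1)}$, and $L\le D+1$. Hence $\Gamma$, $1/\kappa$ and $1/\eta_0$ are at most $\Theta^{O(D)}$, and $\min\{T,2\tau+1\}=O(T_0)$.

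The density of $z$ is comparable to $(1+|z|)^{-4}$. So $p_0\ge\Theta^{-O(mD)}$, and $p_1(s)\ge2^{-m}\Theta^{-O(1)}s^{-3}$ for $s\ge Z$. Substituting into (10) proves the bound on $p$. ∎

**Proof of Corollary 1.** The objective takes finitely many values. Let $\bar W$ be the stated minimizer, and choose $\gamma$ with $\mathcal M_\gamma(\bar W)=0$. Choose $2\varepsilon$ smaller than every positive gap between values of $F$. Part (a), applied from each iterate, shows that a minimizer is almost surely reached at or after that iterate. ∎

## E Proofs for Section 7

### E.1 Proof of Theorem 2

**Part (a).** Put $g_-=g(U)>0$, $M=\max\{1,1/(\omega g_-)\}^L$ and $\mu=8\rho XM/\gamma\ge2$. Bounded gates cannot make one neuron's update dominate the others, so we weight the layers instead:

$$
\Phi(W)=\sum_{l=1}^L\mu^{-l}\,\|W^{(l)}-\bar W^{(l)}\|^2\le\rho^2 .
$$

Here $W^{(l)}$ collects the weights of layer $l$. Since $\Omega$ is a product, projection does not increase $\Phi$.

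Take a witness and the path $\pi$ of Proposition 2. Suppose that $\chi_v\ge1$ on $\pi$, and suppose for the moment that all other gates in the batch are zero. Then (3) reduces to

$$
\nu_{v_n}=\zeta_{v_n}q_{v_n},\qquad \nu_{v_i}=\zeta_{v_i}A_{v_{i+1}v_i}\nu_{v_{i+1}}\quad(i<n).
$$

Hence $-\sigma\nu_{v_0}>0$ and $|\nu_{v_i}|\le M|\nu_{v_0}|$. The number $\alpha=\eta|\nu_{v_0}|/B$ satisfies

$$
\alpha_-:=\frac{\eta\varepsilon\,\omega^L\min\{1,g_-\}^L}{BN^2T}\le\alpha\le\eta\max\{1,\chi_+g(0)R\}^L .
$$

Choose $\eta$ so small that the right side is at most $\gamma/(4X^2M^2)$. If $v_0$ lies in layer $l$, the change in $\Phi$ before projection is at most

$$
\mu^{-l}\Big[-2\gamma\alpha+X^2\alpha^2+\sum_{i\ge1}\mu^{-i}\big(2\rho XM\alpha+X^2M^2\alpha^2\big)\Big]\le-\mu^{-L}\gamma\alpha_- .
$$

The inequality uses $\sum_{i\ge1}\mu^{-i}\le2/\mu\le1$.

By (6), $G$ is a polynomial in the gates. Its number of terms and the norms of its coefficients are bounded in terms of $N,T,U,X$ alone, and all gates are bounded. So there is $\kappa'>0$, independent of $d$, the batch and the weights, such that half of this decrease remains when the other multipliers are at most $\kappa'$ instead of zero.

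The required event has probability at least $\mathbb P(\chi\ge1)^L\,\mathbb P(\chi\le\kappa')^{BNT}>0$. Appendix D now applies with $\Phi$ in place of the squared distance.

**Part (b).** Take $L=C=2$, $T=d=\theta=1$, no biases, the hinge loss, and the single example $x=1$ with label $1$. Let $\Omega$ consist of balls of a sufficiently large radius $R$, with output weights at least $\omega=1/2$.

For a solution, give one hidden neuron weight $2$ and the others weight $0$. Connect that neuron to output $1$ with weight $2$, and set all other output weights to $1/2$. This has zero loss and margin $1/2$.

Now initialize so that $w_j<1$ and $\chi_-W_{2j}>\chi_+W_{1j}$ for every hidden neuron $j$. The hidden layer is silent. So the output traces vanish, the output weights do not move, and the loss is $1/2$. Let $\chi_1,\chi_2$ be the multipliers at the outputs. Then

$$
\nu_j=\tfrac12\,\zeta_j\,g(-1)\,(\chi_2W_{2j}-\chi_1W_{1j})\ge0 .
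$$

No $w_j$ increases, so the same conditions hold at every later step. ∎

### E.2 Proof of Theorem 3

**The data.** Let $\mathbf e_1$ be the first basis vector. The input is $\mathbf e_1/2$ with label $1$, with probability $\pi_1$. Otherwise it is $\mathbf e_1$ with label $2$. Choose a rational $\pi_1$ such that

$$
1<\varrho:=\frac{\pi_1}{2(1-\pi_1)}<\frac{g(-1/2)}{g(-3/4)} .
$$

**A solution.** Use two first-layer neurons with weights $3\mathbf e_1$ and $\tfrac32\mathbf e_1$. The first fires on both inputs, and the second fires only on label $2$. Second-layer neurons with weights $(2,-2)$ and $(0,2)$ then indicate the two labels. Copy their spikes upward with weights $2$, give unused neurons zero weights, and finish as in Proposition 1. The margin is $1/4$.

**Dynamics while the first layer is silent.** All higher traces vanish, so the higher weights stay fixed. All higher gates equal $g(-1)$, and the two labels give opposite vectors $q$.

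Let $w$ be the first coordinate of the weight vector of a first-layer neuron $j$. Before projection, $w$ increases by $\eta b_j$ times the batch average of

$$
\psi=\begin{cases}\tfrac12\,g(w/2-1)&\text{on label }1,\\ -g(w-1)&\text{on label }2.\end{cases}
$$

Here $b_j$ depends only on the fixed higher weights, and $|b_j|\le b_+$ for a constant $b_+$ independent of $d$. The neuron is silent on both inputs while $w\le1$. Projection multiplies $w$ by a factor in $(0,1]$, so a positive new value is at most the old value plus the increment.

**Two barriers.** The mean of $\psi$ is

$$
\varphi(w)=(1-\pi_1)\,[\varrho\,g(w/2-1)-g(w-1)],
$$

and $\varphi(0)>0>\varphi(1/2)$. By continuity there are $w_*\in(0,1/4)$ and $\varphi_0\in(0,g(0)]$ such that

$$
\varphi\ge\varphi_0\ \text{ on }[w_*,2w_*],\qquad \varphi\le-\varphi_0\ \text{ on }[\tfrac12,\tfrac12+w_*].
$$

Let $I_j$ be the first interval if $b_j<0$ and the second if $b_j>0$. A neuron with $b_j=0$ does not move. On $I_j$, the increment divided by $\eta|b_j|$ is a variable $Y$ with $|Y|\le g(0)$ and conditional mean at most $-\varphi_0$. For $s=\varphi_0/g(0)^2$, conditionally on the past,

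$$
\mathbb Ee^{sY}\le1-s\varphi_0+s^2g(0)^2=1 .
$$

**Crossing is unlikely.** By the spherical cap bound, all initial coordinates are at most $w_*$, except with probability $Ne^{-dw_*^2/2}$. Assume $\eta b_+g(0)\le w_*/2$.

Before the first spike can occur, some neuron must lie in the lower half of $I_j$ at a time $k_0\ge1$ and remain in $I_j$ until it leaves through the top. Its increments over that period sum to at least $w_*/2$. Apply the maximal inequality to the supermartingale $\exp(s\sum Y)$, stopped when the neuron leaves $I_j$ or the layer ceases to be silent. For given $j$ and $k_0$, the probability of such a crossing is at most $\exp(-sw_*/(2\eta b_+))$.

A union bound over $j$ and $k_0\le K$ proves the claim with $c_1=sw_*/(2b_+)$. For full-batch SG the increments on $I_j$ are negative, so no crossing occurs. ∎

### E.3 Proof of Theorem 4

Set splitting asks for a two-coloring of $\{1,\dots,d\}$ under which no set in a given family is monochromatic. We use sets of size two or three. By the sparsification lemma [20] and the standard linear-size reduction through not-all-equal 3-SAT, the randomized ETH rules out algorithms running in time $2^{o(d)}$.

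**The instance.** Use two hidden neurons, two outputs, no biases, $\theta=1$ and $R=8\sqrt d$. Constrain the weights into output $1$ to $[2,3]$ and the weights into output $2$ to $[1/8,1/4]$. Then output $2$ never fires, and output $1$ computes the OR of the hidden spikes. Both have margin at least $1/2$.

Positive examples have loss $\tfrac12(1+r_2-r_1)_+$. Negative examples have loss $\tfrac12(r_1-r_2)_+$. We take $q=0$ at zero loss. The positive examples are $\mathbf e_i/2$ for $1\le i\le d$. The negative examples are $\tfrac12\sum_{i\in S}\mathbf e_i$ for the sets $S$ in the family.

**From a coloring to weights.** Set $w_{ji}=4$ if $i$ has color $j$, and $w_{ji}=-8$ otherwise. Hidden potentials are $2$ or $-4$ on positive examples and at most $0$ on negative examples. This gives zero loss with $\gamma=1/2$ and $\|w_j\|\le R$.

**From weights to a coloring.** Zero loss implies that every $i$ has a hidden neuron $j$ with $w_{ji}>2$. Give $i$ such a color. A monochromatic set would make that neuron fire on a negative example, so the coloring is valid.

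Since $R^2/\gamma^2=256d$, running the supposed algorithm for its stated time and checking the resulting coloring would decide set splitting in time $2^{o(d)}$. ∎
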